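Claude

*Autonomous unpublished manuscript*

UDC 519.8

MATHEMATICS

# ON THE CONVERGENCE OF SUCCESSIVE APPROXIMATIONS IN A CONSTRAINED MINIMAX PROBLEM WITH DEFINABLE LIPSCHITZ DATA

**Abstract.** Dem'yanov proved that all limit points of his descent method for the constrained minimax problem are stationary. We show that this method need not converge, even for a polynomial in two variables. We then describe a modified method whose approximations form a path of finite length and converge to a single stationary point. The functions may be nonsmooth and nonconvex. They are assumed locally Lipschitz and definable in an o-minimal structure (for example, semialgebraic), and the feasible set is assumed compact and regular in the Mangasarian–Fromovitz sense.

**1°.** Consider the minimization of the function $\varphi$ over the set $\Omega$, where

$$\varphi(X)=\max_{1\le i\le N}f_i(X),\qquad \Omega=\{X\in S\mid h_j(X)\le0,\ j=1,\dots,N_1\}.\tag{1}$$

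Here $S\subset E_n$ is open, the functions $f_i,h_j$ are locally Lipschitz on $S$, and $\Omega$ is nonempty and compact. We write $\partial$ for the Clarke subdifferential ($^{2}$) and assume throughout that

$$0\notin\operatorname{co}\bigcup_{j:\,h_j(X)=0}\partial h_j(X)\qquad(X\in\Omega).\tag{2}$$

For convex $h_j$ this follows from Slater's condition.

The *defect* of $f_i$ at $X\in\Omega$ is $\varphi(X)-f_i(X)$, and the defect of $h_j$ is $-h_j(X)$. Let $L_0(X)$ be the convex hull of the subdifferentials at $X$ of all functions with zero defect. We call $X$ *stationary* if $0\in L_0(X)$. Every local minimizer is stationary. For continuously differentiable data and convex constraints satisfying Slater's condition, this is the notion of stationarity used in ($^{1}$).

In that case Dem'yanov ($^{1}$, Theorem 2) proved that the limit points of his generalization of steepest descent are stationary. Conclusions of the same kind were later obtained for nonconvex constraints ($^{3}$). They were also obtained for nonsmooth functions, by methods that collect subgradients at nearby points ($^{4-8}$). None of these conclusions excludes a sequence with many limit points.

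Even gradient trajectories of $C^\infty$ functions may fail to converge, so convergence of the whole sequence is usually studied for analytic or definable functions ($^{9,10}$). "Definable" will always refer to one fixed o-minimal structure on the real field ($^{11}$). Semialgebraic functions are definable. In a suitable structure, so are all functions obtained from them by finitely many uses of $\exp$, $\ln$, arithmetic operations and maximization.

The strongest results known to us are the following.

- The scheme of Attouch, Bolte and Svaiter ($^{12}$) gives finite length. It requires a subgradient at the new point whose norm is bounded by a multiple of the step. Steps along subgradients of a nonsmooth function generally lack this property; see ($^{13}$).
- Bolte and Pauwels ($^{14}$) prove convergence of sequential quadratic methods for constrained and composite problems whose smooth parts have Lipschitz gradients.
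- For nonsmooth unconstrained problems, Lai and Song ($^{15}$) prove that bounded subgradient sequences with steps of order $1/k$ converge. The structure must be polynomially bounded, which excludes $\exp$. Such sequences need not decrease the function or have finite length.

Below we obtain a feasible descent sequence of finite length for problem (1), (2) with arbitrary locally Lipschitz definable data, in any o-minimal structure. Only values and individual subgradients are used. The main new step is the lemma of 3°, which extends the inequality of Kurdyka ($^{9,16}$) to convex combinations of subgradients taken at *different* points and from functions that are only *nearly* active.

We use three known facts.

(A) A definable family of nonempty sets has a definable selection ($^{11}$).

(B) The domain of a definable function of one variable splits into finitely many points and open intervals. On each interval the function is continuously differentiable and either constant or strictly monotone. In a definable family the number of intervals is bounded ($^{11}$).

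(C) Let $u$ be definable and locally Lipschitz. Then the graph of $\partial u$ is definable. Along any absolutely continuous curve $Y(t)$, for almost all $t$,

$$\frac{d}{dt}u(Y(t))=(W,Y'(t))\quad\text{for every }W\in\partial u(Y(t))$$

(see ($^{16}$) and ($^{17}$, Theorem 5.8)).

**2°.** Choose $\varepsilon_0>0$ and $K\ge1$ so that the closed $\varepsilon_0$-neighborhood $U$ of $\Omega$ lies in $S$ and all subgradients of $f_i,h_j$ on $U$ have norm at most $K$. For $X\in\Omega$ and $0<\varepsilon\le\varepsilon_0$ put

$$L_\varepsilon(X)=\operatorname{co}\bigcup_{u}\ \bigcup_{\|Y-X\|\le\varepsilon}\partial u(Y),\tag{3}$$

where $u$ ranges over those $f_i,h_j$ whose defect at $X$ is at most $2K\varepsilon$. The subdifferentials have closed graphs, so Carathéodory's theorem gives

$$X_k\to X,\quad\varepsilon_k\to0,\quad V_k\in L_{\varepsilon_k}(X_k),\quad V_k\to0\quad\Longrightarrow\quad0\in L_0(X).\tag{4}$$

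Apply the same argument to the constraints alone. By (2) and compactness, after decreasing $\varepsilon_0$ there is $a\in(0,K]$ such that

$$\|V\|\ge a\quad\text{whenever }V\text{ is formed as in (3) from the }h_j\text{ only.}\tag{5}$$

We fix such an $\varepsilon_0$.

Take a positive continuous increasing function $\rho$ on $(0,\varepsilon_0]$ with

$$\rho(+0)=0,\qquad I=\int_0^{\varepsilon_0}\frac{d\varepsilon}{\rho(\varepsilon)}<\infty,\tag{6}$$

for example $\rho(\varepsilon)=\sqrt\varepsilon$. In ($^{1}$) the parameters $\varepsilon$ and $\rho$ are halved together. This corresponds to a linear $\rho$, for which the integral diverges.

The process starts from any $X_1\in\Omega$. At the point $X=X_k$ we try the tolerances $\varepsilon=\varepsilon_0,\varepsilon_0/2,\dots$ in turn. For each, one of the two methods below produces a vector $V\in L_\varepsilon(X)$. The tolerance is *rejected* if $\|V\|<\rho(\varepsilon)$ and *accepted* otherwise.

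**Method 1** (continuously differentiable data; cf. ($^{1,3}$)). Take the gradients at $X$ of all functions with defect at most $\varepsilon$, and let $V$ be the shortest vector in their convex hull.

**Method 2** (definable data; cf. ($^{4,5,18}$)). Put

$$H(Y)=\max_{i,j}\{f_i(Y)-\varphi(X),\ h_j(Y)\},$$

so that $H(X)=0$. By a *subgradient at $Y$* we mean any element of $\partial u(Y)$, where $u$ is one of the functions attaining this maximum. If $\|Y-X\|\le\varepsilon$, then $u(X)\ge H(Y)-K\varepsilon\ge-2K\varepsilon$, so such a subgradient belongs to $L_\varepsilon(X)$.

Begin with a subgradient $V$ at $X$, and repeat the following operations.

1. If $\|V\|<\rho(\varepsilon)$, stop. Otherwise put $g=-V/\|V\|$ and $\chi(\tau)=H(X+\tau g)+\tau\|V\|/2$.
2. If $\chi(\varepsilon)\le0$, stop.
3. Bisect $[0,\varepsilon]$ repeatedly, always keeping a half on which $\chi$ is larger at the right end than at the left. At each midpoint $\tau$ take a subgradient $W$ at $X+\tau g$. End the bisection when $(W,g)\ge-\|V\|/2$.
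4. Replace $V$ by the shortest vector of the segment $[V,W]$.

If all tolerances are rejected, the sequence ends at $X_k$. Otherwise let $\varepsilon_k$ be the first accepted tolerance and $V_k$ its vector, and put $d_k=\|V_k\|$, $g_k=-V_k/d_k$. Call $\alpha>0$ *admissible* if

$$X_k+\alpha g_k\in\Omega,\qquad\varphi(X_k+\alpha g_k)\le\varphi(X_k)-\tfrac12\alpha d_k.\tag{7}$$

Let $\bar\alpha_k$ be the first admissible number among $\varepsilon_k,\varepsilon_k/2,\dots$. Choose any admissible $\alpha_k\ge\bar\alpha_k$ and put $X_{k+1}=X_k+\alpha_kg_k$. This Armijo rule replaces the exact minimization along the ray used in ($^{1}$).

**Theorem 1.** *Let $\Omega$ be compact and let (2) hold. Apply Method 1 to continuously differentiable data, or Method 2 to locally Lipschitz definable data.*

a) *The process is well defined. If the sequence is finite, its last point is stationary. If it is infinite, all its limit points are stationary.*

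b) *If $S,f_i,h_j$ and $\rho$ are definable, then*

$$\sum_k\|X_{k+1}-X_k\|<\infty.$$

*Hence an infinite sequence converges to a single stationary point $X_*$.*

c) *If, in addition to the assumptions of* b), *$\alpha_k=\bar\alpha_k$ for all $k$, then this sum is at most $2B$. The number $B$ is given in (9) and does not depend on $X_1$.*

d) *Under the assumptions of* b), *let the sequence be infinite and let $\rho(\varepsilon)=\varepsilon^p$ with rational $p\in(0,1)$. For Method 1, assume also that the gradients are Lipschitz on $U$. Then*

$$\sum_k\varepsilon_k<\infty,\qquad\varphi(X_k)-\varphi(X_*)=O(k^{-p}).$$

*For semialgebraic data, moreover, $\|X_k-X_*\|=O(k^{-q})$ for some $q>0$.*

**3°.** In this section $S,f_i,h_j,\rho$ are definable, and (5), (6) hold. Let $J=[\min_\Omega\varphi,\max_\Omega\varphi]$, let $\Delta$ be the length of $J$, and let $D$ be the diameter of $\Omega$. For $t\in J$ define

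$$s(t)=\inf\Big\{\max\{\|V\|,\rho(\varepsilon)\}\ \Big|\ X\in\Omega,\ 0<\varepsilon\le\varepsilon_0,\ |\varphi(X)-t|\le K\varepsilon,\ V\in L_\varepsilon(X)\Big\}.\tag{8}$$

If this set is empty, we put $s(t)=\infty$ and $1/s(t)=0$. The set $J_0$ on which $s$ is finite is definable, and $s$ is definable and bounded on $J_0$.

**Lemma.** *There is an integer $M$ such that*

$$\int_J\frac{dt}{s(t)}\le B=\frac1a\Big[\Delta+2KM\big(nD+2K(n+1)(n+4)I\big)\Big].\tag{9}$$

*One $M$ serves for all problems of a definable family. In particular, for $S=E_n$, $\rho(\varepsilon)=\sqrt\varepsilon$ and polynomial data, $M$ depends only on $n,N,N_1$ and the degrees.*

**Proof.** As in ($^{9,19}$), we integrate along a definable curve that nearly attains the infimum at each level. The additional task is to control the displacements of the points at which the subgradients are taken.

Fix $\eta>0$ and put $r(t)=s(t)+\eta$ on $J_0$. By (A), choose $X(t),\varepsilon(t),V(t)$ as in (8), with

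$$\|V\|\le r,\qquad\rho(\varepsilon)\le r.$$

Choose with them a representation

$$V=\sum_{l=0}^n\lambda_lW_l,\qquad W_l\in\partial u_l(X+Z_l),\qquad\|Z_l\|\le\varepsilon.$$

Here $\lambda_l\ge0$, $\sum\lambda_l=1$, and each $u_l$ is one of the $f_i,h_j$ with defect at most $2K\varepsilon$ at $X$. All these choices, including the indices of the $u_l$, are definable functions of $(t,\eta)$.

Put $\delta_l=1$ if $u_l$ is one of the $f_i$, and $\delta_l=0$ if it is one of the $h_j$. Define

$$e_l(t)=u_l(X(t)+Z_l(t))-\delta_lt,\qquad A(t)=\sum_l\lambda_l\delta_l.$$

The bounds on $Z_l$, on the defect and on $|\varphi(X)-t|$ give

$$|e_l|\le4K\varepsilon.\tag{10}$$

By (B), $J_0$ consists of finitely many points and at most $M$ open intervals with the following properties. On each interval the indices of the $u_l$ are constant. The functions $e_l$ and all coordinates of $X$ and $Z_l$ are continuously differentiable there, and each is constant or strictly monotone. The number $M$ does not depend on $\eta$. Treating $K,\varepsilon_0$ and the parameters of a definable family of problems as further parameters of the selection makes $M$ independent of them as well.

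By (C), for almost all $t\in J_0$,

$$(W_l,X'+Z_l')=\delta_l+e_l'.$$

Multiplying by $\lambda_l$ and summing, we obtain

$$A=(V,X')+\sum_l\lambda_l\big[(W_l,Z_l')-e_l'\big]\le r\|X'\|+\sum_l\big(K\|Z_l'\|+|e_l'|\big).$$

On the other hand, (5) gives $r\ge\|V\|\ge(1-A)a-AK$, so $a\le r+2KA$. Therefore

$$\frac ar\le1+2K\left(\|X'\|+\sum_l\frac{K\|Z_l'\|+|e_l'|}{r}\right).\tag{11}$$

We integrate (11) over one of the intervals. The coordinates of $X$ are monotone, so $\int\|X'\|\,dt\le nD$.

Next, let $z(t)$ be continuously differentiable and strictly monotone on this interval, with $|z|\le c\,\varepsilon(t)$. Then $r\ge\rho(|z|/c)$ wherever $z\ne0$. Taking $z$ as the variable of integration gives

$$\int\frac{|z'|}{r}\,dt\le\int_{-c\varepsilon_0}^{c\varepsilon_0}\frac{dz}{\rho(|z|/c)}=2cI.$$

The bound is trivial for constant $z$. Apply it with $c=1$ to the $n(n+1)$ coordinates of the $Z_l$, and, using (10), with $c=4K$ to the $n+1$ functions $e_l$. The integral of the expression in large parentheses in (11) is then at most

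$$nD+2Kn(n+1)I+8K(n+1)I=nD+2K(n+1)(n+4)I.$$

Summing over the intervals gives $\int_{J_0}dt/(s+\eta)\le B$. Letting $\eta\downarrow0$ proves (9) by monotone convergence. ∎

The lemma applies to descent sequences however they are generated. The passage from an inequality of this type to finite length follows ($^{10}$).

**Theorem 2.** *Under the assumptions of this section, let $X_k\in\Omega$, $0<\varepsilon_k\le\varepsilon_0$ and $\sigma>0$. Suppose that numbers $d_k$ satisfy*

$$d_k\ge\max\{\operatorname{dist}(0,L_{\varepsilon_k}(X_k)),\ \rho(\varepsilon_k)\},\qquad\varphi(X_{k+1})\le\varphi(X_k)-\sigma d_k\|X_{k+1}-X_k\|.\tag{12}$$

*Then $\sum\|X_{k+1}-X_k\|<\infty$. If also $\|X_{k+1}-X_k\|\le\varepsilon_k$ for all $k$, the sum is at most $B/\sigma$.*

**Proof.** Put $t_k=\varphi(X_k)$ and $t_*=\lim t_k$. By (8) and (12), $s(t_k)\le d_k$.

Suppose first that $\|X_{k+1}-X_k\|\le\varepsilon_k$ for all $k$. Then $t_k-t_{k+1}\le K\varepsilon_k$, so $s(t)\le d_k$ on all of $[t_{k+1},t_k]$. Hence

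$$\sigma\|X_{k+1}-X_k\|\le\frac{t_k-t_{k+1}}{d_k}\le\int_{t_{k+1}}^{t_k}\frac{dt}{s(t)},$$

and summation gives the bound $B/\sigma$.

Now let the steps be arbitrary. If some $t_k$ equals $t_*$, the sequence is constant from that index on. Otherwise the definable set $J_0$ contains an interval $(t_*,t_*+v_0)$ on which $s$ is monotone. After decreasing $v_0$, we have

$$s(t)\le2s(t')\qquad(t_*<t\le t'<t_*+v_0).\tag{13}$$

This is clear if $s$ is nondecreasing. If $s$ is strictly decreasing, it follows because $s(t_*+0)$ is finite and positive.

By (13), for large $k$ we have $s(t)\le2d_k$ on $[t_{k+1},t_k]$. Summing as before,

$$\sum_{l\ge k}\|X_{l+1}-X_l\|\le\frac2\sigma\int_{t_*}^{t_k}\frac{dt}{s(t)}<\infty.\qquad∎\tag{14}$$

**4°. Proof of Theorem 1.** a) Consider an accepted tolerance $\varepsilon$ in Method 1. Write $d=\|V\|$ and $g=-V/d$, and let $\omega$ be a common modulus of continuity of the gradients on $U$. We claim that $\alpha>0$ is admissible whenever

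$$\alpha\le\frac{2\varepsilon}{3K},\qquad\omega(\alpha)\le\tfrac12\rho(\varepsilon).\tag{15}$$

Let $u$ be one of the functions $f_i-\varphi(X)$, $h_j$, so that $u(X)\le0$. If $u(X)\ge-\varepsilon$, the minimality of $V$ gives $(\nabla u(X),g)\le-d$. Then $u(X+\alpha g)\le-\alpha d+\alpha\omega(\alpha)\le-\alpha d/2$. If $u(X)<-\varepsilon$, then $u(X+\alpha g)\le-\varepsilon+K\alpha\le-K\alpha/2\le-\alpha d/2$. This proves the claim.

For Method 2 we first show that each bisection ends. By (B) and (C), for all but finitely many $\tau\in(0,\varepsilon)$,

$$\chi'(\tau)=(W,g)+\|V\|/2$$

for every subgradient $W$ at $X+\tau g$. Indeed, a definable null subset of the line is finite. Also, where all the functions involved are differentiable along the line, their maximum has the same derivative as any function attaining it.

Suppose that a bisection does not end. Then $\chi'<0$ at all but finitely many of its midpoints. Let $\tau_*$ be the common point of the retained intervals. By definability, $\chi'$ has constant sign on each sufficiently short one-sided neighborhood of $\tau_*$. In a sufficiently late interval $[\tau_-,\tau_+]$, each endpoint either equals $\tau_*$ or is a former midpoint that lies in such a neighborhood and has $\chi'<0$. Thus $\chi(\tau_-)\ge\chi(\tau_*)\ge\chi(\tau_+)$, contrary to the rule for retaining intervals.

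The vector $W$ so found satisfies $(W,V)\le\|V\|^2/2$. With $\theta=\|V\|^2/(8K^2)\in(0,1)$,

$$\|V+\theta(W-V)\|^2\le\|V\|^2-\theta\|V\|^2+4K^2\theta^2=\|V\|^2-\frac{\|V\|^4}{16K^2}.$$

Each replacement therefore decreases $\|V\|^2$ by at least $\rho(\varepsilon)^4/(16K^2)$, and Method 2 stops. If the tolerance is accepted, then $\chi(\varepsilon)\le0$, so $\bar\alpha_k=\varepsilon_k$.

If all tolerances are rejected at $X_k$, this point is stationary by (4) and (6). Suppose now that the sequence is infinite. Each step decreases $\varphi$ by at least $\bar\alpha_k\rho(\varepsilon_k)/2$. In both methods this quantity is bounded away from zero as long as $\varepsilon_k$ is. Hence $\varepsilon_k\to0$. For large $k$ the tolerance $2\varepsilon_k$ has therefore been tried and rejected, so

$$\operatorname{dist}(0,L_{2\varepsilon_k}(X_k))<\rho(2\varepsilon_k).\tag{16}$$

By (4), every limit point is stationary.

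b), c) The sequence satisfies (12) with $\sigma=1/2$, and $\bar\alpha_k\le\varepsilon_k$. Both assertions follow from Theorem 2 and a).

d) We have $\alpha_k\ge c\,\varepsilon_k$ for some constant $c>0$. For Method 2 one can take $c=1$. For Method 1 this follows from (15), since $\omega(\alpha)=O(\alpha)$ and $\varepsilon^p\ge\varepsilon_0^{p-1}\varepsilon$. Thus $\sum\varepsilon_k<\infty$ by b).

Put $v_k=t_k-t_*>0$. By (13) and the lemma,

$$\frac{v_k}{2s(t_k)}\le\int_{t_*}^{t_k}\frac{dt}{s(t)}\to0.$$

Together with (16), this gives $v_k\le s(t_k)\le(2\varepsilon_k)^p$ for large $k$. Consequently, for some $c_1>0$,

$$v_k-v_{k+1}\ge\tfrac c2\,\varepsilon_k^{1+p}\ge c_1v_k^{1+1/p}.$$

Convexity of $v^{-1/p}$ now gives $v_{k+1}^{-1/p}-v_k^{-1/p}\ge c_1/p$, whence $v_k=O(k^{-p})$.

For semialgebraic data $s$ is semialgebraic, so $s(t_*+v)\sim c_2v^\gamma$ as $v\downarrow0$, with $c_2>0$. The lemma forces $\gamma<1$. By (14), $\|X_k-X_*\|=O(v_k^{1-\gamma})=O(k^{-p(1-\gamma)})$. ∎

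**5°.** The following examples show that neither the line search nor the parameter rule of ($^{1}$) can be retained in Theorem 1b), even for polynomial data and linear constraints in $E_2$.

**Example 1** (exact minimization along the ray). Let $N=1$ and $\Omega=[-2,2]^2$, and put

$$\varphi(x,y)=\xi^2-\xi\zeta+\zeta^2+\tfrac18xy(\xi^2-\zeta^2),\qquad\xi=x^2-1,\quad\zeta=y^2-1.$$

For small $\mu'$ and away from the boundary, the method of ($^{1}$), in the form given there for linear constraints, minimizes $\varphi$ over the feasible part of the antigradient ray.

Since $|xy|\le4$ on $\Omega$, we have $\varphi\ge c(\xi^2+\zeta^2)$ there, with $c>0$. The problem is invariant under the rotation $(x,y)\mapsto(-y,x)$. Near $(1,1)$ and $(1,-1)$ the pair $(\xi,\zeta)$ is a system of local coordinates, in which the quadratic parts of $\varphi$ are, respectively,

$$Q_+=\tfrac98\xi^2-\xi\zeta+\tfrac78\zeta^2,\qquad Q_-=\tfrac78\xi^2-\xi\zeta+\tfrac98\zeta^2.$$

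Start near $(1,1)$ at a point with small $\zeta>0$ and $\partial\varphi/\partial x=0$. By the implicit function theorem such points exist, and $\xi=\frac49\zeta+O(\zeta^2)$ at them. Then $\partial\varphi/\partial y>0$, so the ray points vertically downward and $\xi$ is constant on it.

Comparison with the value at $\zeta=0$ shows that any minimizer on the ray has $\zeta=O(\xi)$. Moreover,

$$\min_\zeta Q_+=\tfrac{47}{56}\xi^2>\tfrac{47}{72}\xi^2=\min_\zeta Q_-.$$

Hence the minimizer lies near $(1,-1)$, and $\partial\varphi/\partial y=0$ there. The rotation carries it to a point of the initial type, with $\zeta$ multiplied by $4/9+O(\zeta)$. The sequence therefore circles forever and has the four limit points $(\pm1,\pm1)$.

A different example of divergence under exact line search, with a convex function of finite smoothness constructed by interpolation, is given in ($^{20}$).

**Example 2** (linear $\rho$). Let

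$$f_1=y(1-x),\qquad f_2=-y(1+x),$$

and let $\Omega$ be given by $\pm x-\frac12\le0$, $\pm y-1\le0$. Then $\varphi=|y|-xy\ge0$ on $\Omega$, and the problem is symmetric about the origin. Use Method 1 with $\varepsilon_0=1/16$, $\rho(\varepsilon)=\varepsilon/4$ and the largest admissible step.

Start with $-\frac12\le x\le-\frac14$ and small $y>0$. The defect of $f_2$ is $2y$. For $\varepsilon\ge2y$ the method gives $V=(-y,0)$, whether or not the left constraint is included. The first accepted tolerance thus lies in $(2y,4y]$, and the step leads to $(\frac12,y)$.

At this point $V=0$ for every $\varepsilon\ge2y$. The first smaller tolerance uses the gradients $(-y,\frac12)$ and $(1,0)$. It gives $V=(\frac15,\frac25)+O(y)$ and is accepted. For a step $-\beta V$, condition (7) and $\varphi\ge0$ force $\beta=O(y)$. Beyond the line $y=0$, condition (7) reads

$$\tfrac32\left(\tfrac25\beta-y\right)\le\tfrac12y-\tfrac1{10}\beta+O(y^2).$$

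The largest admissible step therefore has $\beta=\frac{20}7y+O(y^2)$ and leads to $(\frac12-\frac47y,\,-\frac17y)+O(y^2)$. This is the reflection of a point of the initial type. The sequence has the two limit points $(\pm\frac12,0)$.

**Remark 1.** The integral condition in (6) is necessary for the lemma. For $\varphi(y)=|y|$ on $[-1,1]$, taking $X=0$ and $\varepsilon=t$ in (8) gives $s(t)\le\rho(t)$ for small $t>0$.

**Remark 2.** For $\mu\le2\varepsilon$, the quantity $d_{\varepsilon\mu}(X)$ of ($^{1}$) is at least $\operatorname{dist}(0,L_\varepsilon(X))$. To see this, divide the vector $V-Z$ defining it by the sum of all its coefficients, which is at least one. Thus, for definable data, Theorem 2 gives finite length also for the directions constructed in ($^{1}$), provided the thresholds and steps obey (12).

**Remark 3.** If there are no constraints, the lemma and Theorem 2 hold with $\Omega$ any closed ball in $S$ containing the sequence. The proofs are unchanged, with $A=1$ and $a=K$.

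This covers gradient sampling in the form ($^{7}$). There a step is taken only when the shortest convex combination of the sampled gradients exceeds a threshold, and the step satisfies the descent inequality in (12). Suppose that the radius and the threshold are reduced together by factors $\mu$ and $\vartheta$, with $0<\mu<\vartheta<1$. Then the threshold is at least $c\,\varepsilon^p$ for some rational $p\in(0,1)$. Hence every bounded sequence generated in this way for a locally Lipschitz definable function on $E_n$ has finite length.

**Remark 4.** Under the assumptions of Theorem 1d), the number of steps with $\varepsilon_k\ge\varepsilon$ is $o(\varepsilon^{-1})$ as $\varepsilon\to0$, because $\sum\varepsilon_k<\infty$. Counting only the decrease of $\varphi$ gives $O(\varepsilon^{-1-p})$. These estimates concern the steps $X_k\to X_{k+1}$. We give no bound on the length of the bisections in Method 2, and no explicit value of $M$.

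**Remark 5.** Let $\varphi(X)=\max_{Y\in\Omega_1}f(X,Y)$, where $\Omega_1$ is compact, $f$ and $\partial f/\partial X$ are continuous, and $f,\Omega_1$ are definable. Then $\varphi$ is definable and locally Lipschitz, so Theorem 1 applies with $N=1$ and Method 2. A single maximizer $Y$ supplies each required subgradient of $\varphi$.

## CITED LITERATURE

1. V. F. Dem'yanov, *On finding a minimax on a constrained set*, DAN SSSR (1970).
2. F. H. Clarke, *Optimization and Nonsmooth Analysis*, N. Y., 1983.
3. E. Polak, R. Trahan, D. Q. Mayne, Math. Programming, **17** (1979).
4. A. A. Goldstein, Math. Programming, **13** (1977).
5. R. Mifflin, Math. Oper. Res., **2** (1977).
6. J. V. Burke, A. S. Lewis, M. L. Overton, SIAM J. Optim., **15** (2005).
7. K. C. Kiwiel, SIAM J. Optim., **18** (2007).
8. J. Mankau, F. Schuricht, *A nonsmooth nonconvex descent algorithm*, arXiv:1910.11199.
9. K. Kurdyka, Ann. Inst. Fourier, **48** (1998).
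10. P.-A. Absil, R. Mahony, B. Andrews, SIAM J. Optim., **16** (2005).
11. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge, 1998.
12. H. Attouch, J. Bolte, B. F. Svaiter, Math. Programming, **137** (2013).
13. D. Noll, J. Optim. Theory Appl., **160** (2014).
14. J. Bolte, E. Pauwels, Math. Oper. Res., **41** (2016).
15. L. Lai, M. Song, *On the diameter of subgradient sequences in o-minimal structures*, preprint (2025).
16. J. Bolte, A. Daniilidis, A. Lewis, M. Shiota, SIAM J. Optim., **18** (2007).
17. D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee, Found. Comput. Math., **20** (2020).
18. S. Kong, A. S. Lewis, *The cost of nonconvexity in deterministic nonsmooth optimization*, Math. Oper. Res., **49** (2024).
19. D. D'Acunto, K. Kurdyka, *Bounding the length of gradient trajectories*, Ann. Polon. Math., **127** (2021).
20. J. Bolte, E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999.
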